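# Global Convergence without Boundedness for the Best Pair Scheme in Non-convex Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Hanzely, Liang and Richtárik solve principal component pursuit by an inertial proximal gradient method and prove that its *bounded* sequences converge. We show that boundedness fails on an open set of data matrices, and we remove this hypothesis. On a semi-algebraic problem, every sequence either converges to a critical point with finite length, or escapes to infinity while its direction converges with finite length. An escaping sequence obeys an exact power law with a rational exponent. This is a discrete, non-smooth and inertial form of the gradient conjecture at infinity. For principal component pursuit, the limiting direction is a matrix that is both sparse and of low rank.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, principal component pursuit (PCP) looks for a splitting $A=S+L$ with $S$ sparse and $L$ of low rank. Under incoherence assumptions, the splitting can be found by convex relaxation (Candès et al., 2011; Chandrasekaran et al., 2011) or by non-convex iterations (Netrapalli et al., 2014).

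Dutta et al. (2019a) work directly with the two sets
$$
\mathcal X=\{(S,L):S+L=A\},\qquad \mathcal Y=\{(S,L):S\text{ is }\alpha\text{-sparse},\ \operatorname{rank}L\le r\}.
$$
Here $\alpha$-sparse means at most $\alpha n$ non-zero entries per row and $\alpha m$ per column. Dutta et al. (2019b) look for a closest pair of points in these sets, by solving
$$
\min_Y\ \iota_{\mathcal Y}(Y)+\tfrac12\operatorname{dist}(Y,\mathcal X)^2 \tag{1}
$$
with an inertial proximal gradient method. Their global convergence theorem says that each bounded sequence of iterates has finite length and tends to a critical point.

A compactness hypothesis of this kind is standard in analyses based on the Kurdyka–Łojasiewicz (KL) inequality. Attouch et al. (2013), Liang et al. (2016) and Hien et al. (2020) assume bounded iterates, and László (2020) assumes a cluster point. For (1) the hypothesis is a real restriction. The objective is not coercive, since a matrix can be both sparse and of low rank, and such problems need not have a minimizer (Tanner et al., 2019).

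The closest results on unbounded trajectories are in continuous time. Kurdyka et al. (2000) proved Thom's gradient conjecture: an analytic gradient trajectory approaches its limit from a definite direction. Grandjean (2007) proved the analogue at infinity for the gradient flow of a $C^2$ semi-algebraic function. Directional convergence is also known for homogeneous and nearly homogeneous classifiers under exponential-type losses (Ji and Telgarsky, 2020; Cai et al., 2025). It can fail for iterates of non-expansive maps (Ryu, 2018). None of these results applies to projections onto a non-convex set.

### 1.1 Formulation and Contributions

We study the composite problem
$$
\min_{Y\in\mathbb R^N}\ \Phi(Y):=\mathcal R(Y)+\mathcal F(Y) \tag{2}
$$
under the following assumptions, all of which hold for (1).

- **(A.1)** $\mathcal R$ is proper, lower semi-continuous (lsc) and bounded below.
- **(A.2)** $\nabla\mathcal F$ is $L_F$-Lipschitz with $L_F>0$, and $\mathcal F$ has an affine minorant. For instance, $\mathcal F$ may be convex or bounded below.
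- **(A.3)** $\mathcal R$ and $\mathcal F$ are semi-algebraic, and $\Phi$ is bounded below.

Our contributions are the following.

- **Convergence of every sequence.** For the parameters of Dutta et al. (2019b), the sequence $Y_k/(1+\|Y_k\|)$ always has finite length. To our knowledge this is new even for projected gradient descent without inertia.
- **Exact asymptotics.** An unbounded sequence grows like $k^{1/(p+2)}$, and its objective values converge like $k^{-p/(p+2)}$. The rational number $p>0$ lies in a finite set determined by $\Phi$.
- **Sharpness.** Escape occurs in PCP, even when $A$ has an exact splitting. The theorem becomes false if semi-algebraicity is weakened to the KL property.

### 1.2 Notations

Norms are Euclidean or Frobenius. The function $\iota_E$ is $0$ on $E$ and $+\infty$ elsewhere, and $\mathrm P_E$ is the projection onto $E$. We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. A *normal* to $E$ is an element of $\hat\partial\iota_E$, and $Y$ is *critical* if $0\in\partial\Phi(Y)$.

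A sequence $(x_k)$ has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$. We put $t_+=\max\{t,0\}$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $\sim$ means that the ratio tends to $1$.

## 2 The accelerated proximal gradient method

> **Algorithm 1** (Liang et al., 2016; Dutta et al., 2019b). Choose $\gamma>0$ and $Y_{-1}=Y_0$. For $k\ge0$, put $d_k=Y_k-Y_{k-1}$ and
> $$Z_{a,k}=Y_k+a_kd_k,\qquad Z_{b,k}=Y_k+b_kd_k,$$
> $$Y_{k+1}\in\operatorname*{argmin}_Y\ \mathcal R(Y)+\tfrac1{2\gamma}\big\|Y-Z_{a,k}+\gamma\nabla\mathcal F(Z_{b,k})\big\|^2 .$$

For (1), the last step is $Y_{k+1}\in\mathrm P_{\mathcal Y}\big(Z_{a,k}-\gamma(Z_{b,k}-\mathrm P_{\mathcal X}Z_{b,k})\big)$. Ties may be broken arbitrarily.

To state the condition on the parameters, let
$$
B_Z(w)=\mathcal F(Z+w)-\mathcal F(Z)-\langle\nabla\mathcal F(Z),w\rangle,
$$
$$
\mathcal Q_k(Z;x,y)=\tfrac1{2\gamma}\big(\|a_ky\|^2-\|x-a_ky\|^2\big)+B_Z(x-b_ky)-B_Z(-b_ky).
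$$

**Definition 2.1.** The parameters are *admissible* if $\limsup|a_k|<1$, the sequence $(b_k)$ is bounded, and there are $\delta>0$ and a positive semi-definite quadratic form $q$ such that
$$
\mathcal Q_k(Z;x,y)\le q(y)-q(x)-\delta(\|x\|^2+\|y\|^2) \tag{3}
$$
for all large $k$ and all $Z,x,y$.

**Lemma 2.2.** *The parameters are admissible in each of the following cases.*

*(a) $a_k\ge0$ and, for some $\nu>0$,*
$$\liminf_k\,(1-\gamma L_F-a_k-\gamma\nu)>\limsup_k\,(a_k+\gamma b_k^2L_F^2/\nu).$$

*(b) $\mathcal F=\frac12\operatorname{dist}(\cdot,\mathcal X)^2$ with $\mathcal X$ affine, $a_k\equiv a$, $b_k\equiv b$, $|a|<\frac12$ and $\gamma+2|a-\gamma b|<1$. In this case (3) holds for all $k\ge0$.*

Case (a) is the condition of Dutta et al. (2019b). Their statement has $\nu$ where their proof yields $\gamma\nu$; for problem (1), their stated condition implies (a). Case (b) includes all $\gamma<1$ with $0\le a=b<\frac12$.

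### 2.1 Global convergence

**Theorem 2.3 (Global convergence).** *Assume (A.1)–(A.3), and let $(Y_k)$ be any sequence generated by Algorithm 1 with admissible parameters. Then $\Phi(Y_k)$ has a finite limit $\Phi_\infty$, and $Y_k/(1+\|Y_k\|)$ has finite length. Exactly one of the following holds.*

*(i) $(Y_k)$ has finite length and converges to a critical point of $\Phi$.*

*(ii) $\|Y_k\|\to\infty$, and the directions $Y_k/\|Y_k\|$ have finite length and converge. Moreover, $\Phi_\infty$ is an asymptotic critical value:*
$$\liminf_k\ \|Y_k\|\operatorname{dist}(0,\partial\Phi(Y_k))=0 .$$

The proof, given in the supplementary material, follows the plan of Kurdyka et al. (2000). It finds an exponent $p$ for which $\|Y\|^p(\Phi-\Phi_\infty)$ is almost monotone along the trajectory. For a flow, this rests on an exact energy identity. The descent inequality of a non-convex proximal step loses a constant factor, which is too much.

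Our main new step removes this loss in the radial direction. We compare $Y_{k+1}$ with a point obtained by sliding $Y_k$ almost along its ray, inside the epigraph of $\|Y\|^{p+1}(\Phi-\Phi_\infty)$. The radial terms then cancel, and (3) is applied only to the angular parts of the steps.

### 2.2 Exact rate of escape

**Theorem 2.4 (Rate of escape).** *In case (ii) of Theorem 2.3, there are a rational $p>0$ and a real $c>0$ such that*
$$
\Phi(Y_k)-\Phi_\infty\sim c\,\|Y_k\|^{-p},\qquad \|Y_k\|\asymp k^{1/(p+2)} .
$$
*If $a_k\to a$, then*
$$
\|Y_k\|\sim\Big(\frac{\gamma\,p(p+2)\,c}{1-a}\,k\Big)^{1/(p+2)} .
$$
*The triple $(\Phi_\infty,p,c)$ belongs to a finite set that depends only on $\Phi$.*

For problem (1), the objective equals $\frac14\|A-S-L\|^2$ on $\mathcal Y$, and we obtain the following.

**Corollary 2.5 (PCP).** *Apply Algorithm 1 to (1) with constant admissible parameters, for any $A,r,\alpha,Y_0$. Either $(S_k,L_k)$ converges with finite length to a critical point, or there are a rational $\kappa\in(0,\frac12)$, a constant $c'>0$ and a non-zero $\alpha$-sparse matrix $D$ of rank at most $r$ such that*
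$$
k^{-\kappa}L_k\to D,\qquad k^{-\kappa}S_k\to-D,\qquad \Phi(Y_k)-\Phi_\infty\sim c'k^{2\kappa-1}.
$$

**Remark 2.6.**

- The same proof applies when only the entries in a set $\Omega$ are observed. The limit of $k^{-\kappa}(S_k,L_k)$ is then a non-zero pair in $\mathcal Y$ whose sum vanishes on $\Omega$.
- The choice $\gamma=1$, $a=b\in[0,\frac12)$, which includes alternating projections, can be treated through $X_k=\mathrm P_{\mathcal X}Y_k$. The function $g(X)=\inf\{\frac12\|Y-X\|^2:Y\in\mathcal Y,\ \mathrm P_{\mathcal X}Y=X\}$ is proper, lsc and semi-algebraic. By Pythagoras, $(X_k)$ follows Algorithm 1 for $\mathcal R=g$, $\mathcal F=0$, and (3) holds with $q=\frac14\|\cdot\|^2$. So both theorems apply to $(X_k)$.
- In case (ii) the norm of the residual $A-S_k-L_k$ converges. We do not prove that the residual itself converges when $\Phi_\infty>0$. All our results assume exact projections.

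## 3 Examples

**Escape occurs on an open set of data.** The matrix below adapts an ill-posed example of Tanner et al. (2019). A similar sign obstruction appears in Razin and Cohen (2020). Take $m=n=3$, $r=1$, $\alpha=\frac13$, parameters as in Lemma 2.2(b), and $\eta=\min\{\frac1{20},\sqrt\delta\}$. Put
$$
A^0=\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad
L(t)=\begin{pmatrix}t&1&1\\1&1/t&1/t\\1&1/t&1/t\end{pmatrix},\qquad S(t)=\operatorname{diag}(-t,0,0).
$$
Let $A$ be any matrix with $\|A-A^0\|<\eta/2$ and $A_{ij}\le0$ for $i,j\ge2$. This includes the exactly decomposable matrices $S(t)+L(t)$ with $t$ large and negative. The set
$$
\mathcal Z=\{(S,L)\in\mathcal Y:\ \|A-S-L\|\le\eta,\ S_{11}\ne0,\ L_{11}>0\}
$$
contains a neighbourhood in $\mathcal Y$ of $(S(t),L(t))$ for large positive $t$. We claim that every sequence started in $\mathcal Z$ escapes.

On $\mathcal Z$, the entry $S_{11}$ is the only non-zero entry of $S$ in its row and column. Hence $L_{i1},L_{1j}\ge0.9$ and $L_{ij}=L_{i1}L_{1j}/L_{11}>0$ for $i,j\ge2$. One of these four positions has $S_{ij}=0$, and there $L_{ij}\le0.1$. Therefore $L_{11}\ge8.1$ and $S_{11}\le-8$, so $\mathcal Z$ is closed.

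By (7) below, $\Phi(Y_k)\le\Phi(Y_0)$ and $\|d_k\|^2\le\Phi(Y_0)/\delta\le\frac14$. The sequence therefore stays in $\mathcal Z$.

A finite limit $(S,L)$ would be a fixed point of the iteration. With $R=A-S-L$, the pair $(R,R)$ would be normal to $\mathcal Y$. So $R$ would vanish on the support of $S$. It would also be orthogonal to the derivative at $s=0$ of $T_sLT_s$, where $T_s=\operatorname{diag}(e^{-s},e^s,e^s)$. This gives $\sum_{i,j\ge2}R_{ij}L_{ij}=0$. But the terms of this sum are zero on the support of $S$ and negative off it, a contradiction.

**The KL property is not enough.** In $\mathbb R^3$, let $\mathcal X$ be the horizontal plane and
$$\mathcal Y=\{(t\cos\log t,\ t\sin\log t,\ 1/t):t\ge1\}.$$
The objective (1) equals $1/(2t^2)$ on this curve. It has no critical point, so it is a KL function. Lemma B.1 does not use semi-algebraicity, and it gives $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Hence every horizontal unit vector is a cluster point of $Y_k/\|Y_k\|$.

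**A step-size restriction is needed in PCP.** Dutta et al. (2019b) report good practical results for $\gamma=1.1$ and $a=b=\frac12$. Theorem 2.3 does not extend to this choice.

Take $m=4$, $n=2$, $r=1$, $\alpha=\frac12$ and $A=2(M_1+M_2)$, where
$$M_1=(1,1,0,0)^\top(1,0),\qquad M_2=(1,-1,0,0)^\top(0,1).$$
On the span of $M_1,M_2$, both the sparse projection and the rank projection keep the coefficient of larger modulus. Start from $S_0=L_0=M_1$. Then $S_k=L_k$, and the coefficient vector $y_{k+1}$ keeps the larger entry of
$$(1.1,1.1)-0.15\,y_k+0.05\,y_{k-1}.$$
By induction, $y_k$ has one non-zero entry, this entry lies in $[1,1.2]$, and its position alternates. The sequence is bounded and does not converge.

## References

- H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
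- J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Dutta, F. Hanzely and P. Richtárik. A nonconvex projection method for robust PCA. *AAAI*, 2019a.
- A. Dutta, F. Hanzely, J. Liang and P. Richtárik. Best pair formulation & accelerated scheme for non-convex principal component pursuit. arXiv:1905.10598, 2019b.
- V. Grandjean. On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233, 2007.
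- L. T. K. Hien, N. Gillis and P. Patrinos. Inertial block proximal methods for non-convex non-smooth optimization. *ICML*, 2020.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
- S. C. László. Forward-backward algorithms with different inertial terms for structured non-convex minimization problems. arXiv:2002.07154, 2020.
- J. Liang, J. Fadili and G. Peyré. A multi-step inertial forward–backward splitting method for non-convex optimization. *NIPS*, 2016.
- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NIPS*, 2014.
- N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
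- E. K. Ryu. Cosmic divergence, weak cosmic convergence, and fixed points at infinity. *J. Fixed Point Theory Appl.* 20, 2018.
- J. Tanner, A. Thompson and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM J. Math. Data Sci.* 1, 2019.

# Supplementary Material

Section A collects the geometric tools. Section B proves Lemma 2.2 and Theorem 2.3. Section C proves Theorem 2.4 and Corollary 2.5.

## A Semi-algebraic tools

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas from semi-algebraic data are semi-algebraic, and semi-algebraic set-valued maps have semi-algebraic selections.
- Semi-algebraic sets have cell decompositions, and semi-algebraic functions of one variable are piecewise $C^1$ and monotone. In a semi-algebraic family, the numbers of cells and pieces are uniformly bounded.
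- A semi-algebraic function of one variable has Puiseux expansions at $0^+$ and $+\infty$. Thus it is either eventually zero or equivalent to $ct^\kappa$ with $c\neq0$ and $\kappa$ rational. If it is bounded at $+\infty$, its derivative is $O(t^{-1-\omega})$ for some $\omega>0$.

We also use a chain rule. If $x(\cdot)$ and $h(x(\cdot))$ are differentiable at $t$, then
$$
(h\circ x)'(t)=\langle v,x'(t)\rangle\qquad\text{for all }v\in\hat\partial h(x(t)). \tag{4}
$$
This follows by applying the subgradient inequality on both sides of $t$.

The first lemma is a version with parameters of the argument behind the KL inequality (Kurdyka, 1998; Bolte et al., 2007).

**Lemma A.1.** *Let $(h_\zeta)$ be a semi-algebraic family of functions with values in $\mathbb R\cup\{+\infty\}$, whose domains lie in one bounded set. Put*
$$\mu_\zeta(t)=\inf\{\|v\|:h_\zeta(x)=t,\ v\in\hat\partial h_\zeta(x)\}\in[0,+\infty].$$

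*(i) There is $C_0$ such that $\int_{\mathbb R}dt/\mu_\zeta(t)\le C_0$ for all $\zeta$.*

*(ii) For each $t_0$ there is a rational $\lambda\in[\frac12,1)$ such that, for every $\zeta$, $\mu_\zeta(t_0+t)/t^\lambda\to\infty$ as $t\downarrow0$.*

*Proof.* (i) For $\eta>0$ and $\mu_\zeta(t)<\infty$, choose $x(t)$ with $h_\zeta(x(t))=t$ and with a Fréchet subgradient of norm at most $\mu_\zeta(t)+\eta$. Make the choice semi-algebraic in $(\zeta,\eta,t)$.

The coordinates of $x(\cdot)$ are uniformly bounded and have a uniformly bounded number of monotone $C^1$ pieces. Hence $\int\|x'\|\,dt\le C_0$, independently of $\zeta$ and $\eta$. By (4), $1\le(\mu_\zeta(t)+\eta)\|x'(t)\|$ except at finitely many $t$. Divide, integrate, and let $\eta\downarrow0$.

(ii) Near $0^+$, the function $\mu_\zeta(t_0+t)$ is either $+\infty$ or, by (i), equivalent to $ct^\kappa$ with $c>0$ and $\kappa<1$. In the second case its graph lies in the zero set of a non-zero polynomial of degree at most $d$, with $d$ independent of $\zeta$. Two monomials of this polynomial must have the same order along the graph. So $\kappa$ has denominator at most $d$, and $\kappa\le1-1/d$. Take $\lambda=1-1/(2d)$. ∎

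From now on, $\mu_\rho$ refers to the family $h_\rho(\theta)=\Phi(\rho\theta)$ on the unit sphere, with $\rho>0$. If $\|\theta\|=1$ and $v\in\hat\partial\Phi(\rho\theta)$, then $\rho(v-\langle v,\theta\rangle\theta)\in\hat\partial h_\rho(\theta)$. Therefore
$$
\mu_\rho(\Phi(\rho\theta))\le\rho\,\|v-\langle v,\theta\rangle\theta\| . \tag{5}
$$
A *band* is a set $\{(\rho,t):h^-(\rho)\le t\le h^+(\rho)\}$, where $h^\pm$ are real semi-algebraic functions defined for large $\rho$.

**Lemma A.2.** *There is $N_0$, depending only on $\Phi$, such that the following hold for every $\eta>0$ and $t_0\in\mathbb R$.*

*(i) For large $\rho$, the set $\{\mu_\rho(t)\le\eta\}$ is covered by at most $N_0$ bands with $h^+-h^-\le C_0\eta$.*

*(ii) For large $\rho$, the set $\{t>0,\ \mu_\rho(t_0+t)\le\eta t\}$ is covered by at most $N_0$ bands. For each of them, $h^\pm\sim c^\pm\rho^{-p}$ with $p$ rational and $0<c^-\le c^+\le e^{C_0\eta}c^-$.*

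*Proof.* Decompose each set into cells. For large $\rho$ these are graphs and open strips, and their number is bounded independently of $\eta$ and $t_0$. On a strip, Lemma A.1(i) gives $\int dt\le C_0\eta$ in case (i) and $\int dt/t\le C_0\eta$ in case (ii). In case (ii) the edges are therefore positive, with ratio at most $e^{C_0\eta}$, and so have the same Puiseux exponent. ∎

The next lemma says that a semi-algebraic set is nearly a cone at infinity. What matters later is that the error in (ii) is proportional to $|s|$.

**Lemma A.3.** *Let $E$ be closed and semi-algebraic. There are $\omega,C>0$ such that, for all $P\in E$ of large norm:*

*(i) $|\langle v,P\rangle|\le C\|P\|^{1-\omega}\|v\|$ for every normal $v$ to $E$ at $P$;*

*(ii) $\operatorname{dist}((1+s)P,E)\le C|s|\,\|P\|^{1-\omega}$ for $|s|\le\frac14$.*

*Proof.* (i) Let $\eta(\rho)$ be the supremum of $|\langle v,P\rangle|$ over $P\in E$ with $\|P\|=\rho$ and normals $v$ at $P$ with $\|v\|\le1$. We may assume that $\eta$ is eventually positive. Choose semi-algebraic $P(\rho)=\rho\,\theta(\rho)$ and $v(\rho)$ that attain at least half of it.

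By (4), $\langle v,\theta+\rho\theta'\rangle=0$ for large $\rho$. Since $\theta$ is bounded, $\eta(\rho)\le2\rho^2\|\theta'(\rho)\|=O(\rho^{1-\omega})$.

(ii) The function $\phi(s)=\operatorname{dist}((1+s)P,E)$ is Lipschitz, and $\phi(0)=0$. Consider a point $s$ where it is differentiable. If $\phi(s)=0$, then $\phi'(s)=0$.

Otherwise let $P_s\in E$ be a nearest point and put $v=((1+s)P-P_s)/\phi(s)$. This is a unit normal at $P_s$, and $\|P_s-P\|\le\frac12\|P\|$. The function $s'\mapsto\|(1+s')P-P_s\|$ touches $\phi$ from above at $s$, so $\phi'(s)=\langle v,P\rangle$. Hence, by (i),
$$
\Big(\frac{\phi(s)}{1+s}\Big)'=\frac{\langle v,P_s\rangle}{(1+s)^2}=O(\|P\|^{1-\omega}).
$$
Integrating from $0$ to $s$ proves (ii). ∎

## B Proof of the global convergence

*Proof of Lemma 2.2.* (a) The descent lemma at $Z-b_ky$ gives
$$B_Z(x-b_ky)-B_Z(-b_ky)\le\tfrac{L_F}2\|x\|^2+L_F|b_k|\,\|x\|\|y\|.$$
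By Young's inequality,
$$
2\gamma\mathcal Q_k\le-(1-\gamma L_F-a_k-\gamma\nu)\|x\|^2+(a_k+\gamma b_k^2L_F^2/\nu)\|y\|^2 .
$$
Take $q=\beta\|\cdot\|^2/(2\gamma)$, with $\beta$ strictly between the two limits in (a). The required bounds on $a_k$ and $b_k$ also follow from (a).

(b) Here $B_Z(w)=\frac12\|Hw\|^2$ for an orthogonal projector $H$. Take $q(x)=\langle x,(\mathrm{Id}-\gamma H)x\rangle/(4\gamma)$. On the eigenspace of $H$ with eigenvalue $h\in\{0,1\}$,
$$
2\gamma\big(\mathcal Q_k+q(x)-q(y)\big)=-\tfrac{1-\gamma h}2(\|x\|^2+\|y\|^2)+2(a-\gamma bh)\langle x,y\rangle .
$$
This form is negative definite because $2|a-\gamma bh|<1-\gamma h$. ∎

### B.1 Descent estimates

The arguments of this subsection are standard (Attouch et al., 2013; Liang et al., 2016). Write $B_k=B_{Z_{b,k}}$ and $e_k=(\|d_k\|^2+\|d_{k-1}\|^2)^{1/2}$.

The definition of $Y_{k+1}$ gives, for every point $\widetilde Y$,
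$$
\begin{aligned}
\Phi(Y_{k+1})\le\Phi(\widetilde Y)&+\tfrac1{2\gamma}\big(\|\widetilde Y-Z_{a,k}\|^2-\|Y_{k+1}-Z_{a,k}\|^2\big)\\
&+B_k(Y_{k+1}-Z_{b,k})-B_k(\widetilde Y-Z_{b,k}).
\end{aligned}\tag{6}
$$
Take $\widetilde Y=Y_k$. Whenever (3) holds, we get
$$
\Phi(Y_{k+1})+q(d_{k+1})\le\Phi(Y_k)+q(d_k)-\delta e_{k+1}^2 . \tag{7}
$$
The optimality condition for $Y_{k+1}$ is
$$
G_{k+1}:=\tfrac1\gamma(a_kd_k-d_{k+1})+\nabla B_k(d_{k+1}-b_kd_k)\in\hat\partial\Phi(Y_{k+1}). \tag{8}
$$
Since $\|\nabla B_k(w)\|\le L_F\|w\|$, we have $\|G_k\|=O(e_k)$.

**Lemma B.1.** *We have $e_k\to0$, the values $\Phi(Y_k)$ have a finite limit $\Phi_\infty$, and every cluster point of $(Y_k)$ is critical.*

*Proof.* The first two claims follow from (7), because $\Phi$ is bounded below. Let $\bar Y$ be a cluster point. Lower semi-continuity gives $\Phi(\bar Y)\le\Phi_\infty$, and (6) with $\widetilde Y=\bar Y$ gives the reverse inequality. Since $G_k\to0$, we get $0\in\partial\Phi(\bar Y)$. ∎

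Put
$$f=\Phi-\Phi_\infty,\qquad f_k=f(Y_k),\qquad \psi_k=f_k+q(d_k).$$
All statements below concern large $k$. By (7),
$$
\psi_k\downarrow0,\qquad \psi_k-\psi_{k+1}\ge\delta e_{k+1}^2,\qquad |f_k|=O(\psi_k). \tag{9}
$$
The last bound holds because $\|d_k\|^2\le e_{k+1}^2\le\psi_k/\delta$. If some $\psi_k$ vanishes, the sequence is eventually constant and case (i) of Theorem 2.3 holds. So we assume $\psi_k>0$.

**Lemma B.2.** *Let $u_k>0$ be non-increasing, let $s_k\ge0$, and let $\chi$ be concave, increasing and $C^1$ on $(0,\infty)$. If*
$$s_{k+1}^2\le s_k\,\chi'(u_k)(u_k-u_{k+1})\qquad\text{for }K\le k\le K',$$
*then $\sum_{k=K}^{K'}s_{k+1}\le s_K+\chi(u_K)-\chi(u_{K'+1})$.*

*Proof.* Concavity and the inequality of arithmetic and geometric means give $2s_{k+1}\le s_k+\chi(u_k)-\chi(u_{k+1})$. Sum over $k$. ∎

**Lemma B.3.** *Let $\lambda\in[\frac12,1)$. There is $C$ such that, if $K$ is large and $\|G_k\|\ge(f_k)_+^\lambda$ for $K\le k\le K'$, then*
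$$\sum_{k=K}^{K'}e_{k+1}\le e_K+C\psi_K^{1-\lambda}.$$

*Proof.* For these $k$ we have $\psi_k^\lambda\le(f_k)_+^\lambda+q(d_k)^\lambda\lesssim e_k$. By (9), Lemma B.2 applies with $u_k=\psi_k$, $s_k=e_k$ and $\chi(u)=Cu^{1-\lambda}$. ∎

**Lemma B.4.** *If $(Y_k)$ has a cluster point $\bar Y$, then it has finite length.*

*Proof.* Apply Lemma A.1(ii) to the restriction of $f$ to the open unit ball around $\bar Y$. It gives $\|G_k\|\ge(f_k)_+^\lambda$ whenever $k$ is large and $Y_k$ lies in this ball. Choose a large $K$ with $\|Y_K-\bar Y\|+e_K+C\psi_K^{1-\lambda}<1$. By Lemma B.3 and induction, the sequence stays in the ball and has finite length. ∎

### B.2 The exponent of an escaping sequence

From now on we assume $\rho_k:=\|Y_k\|\to\infty$. Let $\theta_k=Y_k/\rho_k$, and let $\Pi_k$ be the orthogonal projector onto $\theta_k^\perp$. The angular parts of the steps are
$$d_k'=\Pi_kd_k,\qquad e_k'=(\|d_k'\|^2+\|d_{k-1}'\|^2)^{1/2}.$$
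We will use repeatedly that $\rho_{k+1}/\rho_k-1$, $\theta_{k+1}-\theta_k$ and $\Pi_{k+1}-\Pi_k$ are all $O(e_{k+1}/\rho_k)$.

**Lemma B.5.** *There are a rational $p>0$ and a subsequence along which $\rho_k^p\psi_k\asymp1$ and $\rho_k\|G_k\|\to0$.*

*Proof.* We first show that $\liminf\rho_ke_k/\psi_k<\infty$. Suppose not, and fix $\eta>0$. By (9), for large $k$,
$$
\frac{e_k}{\rho_k}\cdot\frac{\eta}{\psi_k}(\psi_k-\psi_{k+1})\ \ge\ \eta\delta\,\frac{\rho_ke_k}{\psi_k}\cdot\frac{e_{k+1}^2}{\rho_k^2}\ \ge\ \frac{e_{k+1}^2}{\rho_{k+1}^2}.
$$
Apply Lemma B.2 with $u_k=\psi_k$, $s_k=e_k/\rho_k$ and $\chi=\eta\log$. Since $\log(\rho_{k+1}/\rho_k)\le2e_{k+1}/\rho_{k+1}$, we obtain $\rho_k=O(\psi_k^{-2\eta})$. As $\eta$ is arbitrary, $\psi_k$ decays faster than every power of $1/\rho_k$.

Take $\lambda$ from Lemma A.1(ii) for the family $h_\rho$ at the level $\Phi_\infty$. Let $t(\rho)$ be the largest number in $(0,1]$ such that
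$$\mu_\rho(\Phi_\infty+t)\ge\rho\,t^\lambda\qquad\text{for }0<t<t(\rho).$$
This function is positive and semi-algebraic, so it eventually exceeds some power of $1/\rho$. Hence $f_k\le\psi_k<t(\rho_k)$ for large $k$, and (5) gives $\|G_k\|\ge(f_k)_+^\lambda$. By Lemma B.3 the sequence has finite length, which contradicts $\rho_k\to\infty$.

Thus $\rho_ke_k=O(\psi_k)$ along a subsequence. Along it $q(d_k)=o(\psi_k)$, so $f_k\sim\psi_k$ and $\rho_k\|G_k\|=O(f_k)\to0$. By (5), infinitely many of these points $(\rho_k,f_k)$ lie in one band of Lemma A.2(ii). For them $\rho_k^p\psi_k\asymp1$. Finally, $p>0$ because $\psi_k\to0$. ∎

Fix this $p$. Consider the closed semi-algebraic sets
$$
E_1=\{(Y,z):\|Y\|\ge1,\ \|Y\|^{p+1}f(Y)\le z\},\qquad E_2=\{(Y,\nabla\mathcal F(Y)):Y\in\mathbb R^N\}.
$$
Choose a rational $\omega\in(0,\min\{p,\frac12\}]$ for which Lemma A.3 holds for both, and put
$$\varepsilon_k=\rho_k^{-\omega}.$$

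### B.3 Separating radial and angular motion

**Lemma B.6.** *Uniformly for $\|w\|\le1$,*
$$
B_k(w)=B_k(\Pi_kw)+O(\varepsilon_k\|w\|^2). \tag{10}
$$
*Moreover,*
$$
\|\Pi_kG_k\|=O(e_k'+\varepsilon_ke_k), \tag{11}
$$
$$
\gamma\langle G_k,\theta_k\rangle=a_{k-1}\langle d_{k-1},\theta_{k-1}\rangle-\langle d_k,\theta_k\rangle+O(\varepsilon_ke_k). \tag{12}
$$

*Proof.* By (A.1), $\mathcal F(Y_k)$ is bounded above. If $\ell$ is an affine minorant of $\mathcal F$, then $\|\nabla(\mathcal F-\ell)\|^2\le2L_F(\mathcal F-\ell)$. Hence $\|\nabla\mathcal F(Y)\|=O(\rho_k^{1/2})$ whenever $\|Y-Y_k\|\le2$.

For such $Y$ and $|t|\le1$, apply Lemma A.3(ii) to $E_2$ with $s=t/\|Y\|$. It gives a point $Y'$ with
$$
\|Y'-(1+s)Y\|+\|\nabla\mathcal F(Y')-(1+s)\nabla\mathcal F(Y)\|=O(\varepsilon_k|t|).
$$
Also $s\nabla\mathcal F(Y)=O(\rho_k^{-1/2}|t|)$ and $sY=t\theta_k+O(|t|/\rho_k)$. Take $Y=Z_{b,k}+w$. Since $\nabla\mathcal F$ is Lipschitz,
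$$
\nabla B_k(w+t\theta_k)-\nabla B_k(w)=O(\varepsilon_k|t|)\qquad(\|w\|\le1,\ |t|\le1). \tag{13}
$$

With $w=0$, this gives $B_k(t\theta_k)=O(\varepsilon_kt^2)$. Integrating (13) along the segment from $0$ to $w$ then gives
$$
B_k(w+t\theta_k)-B_k(w)=O\big(\varepsilon_k|t|(\|w\|+|t|)\big),
$$
which implies (10). By (13), the left side also equals $t\langle\nabla B_k(w),\theta_k\rangle+O(\varepsilon_kt^2)$. Taking $t=\|w\|$ yields
$$\langle\nabla B_k(w),\theta_k\rangle=O(\varepsilon_k\|w\|).$$
Finally, (13) gives $\|\nabla B_k(w)\|\le L_F\|\Pi_kw\|+O(\varepsilon_k\|w\|)$. Inserting these two bounds into (8) proves (12) and (11). ∎

Put $V_k=\rho_k^p\psi_k$. Given $\Gamma>1$, call an index $k$ *regular* if $1/\Gamma\le V_k\le\Gamma$. Constants in the next two lemmas may depend on $\Gamma$. At regular indices, (9) gives $\rho_k^pf_k=O(1)$. So the point
$$P_k=(Y_k,\ \rho_k^{p+1}f_k)\in E_1$$
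has norm comparable to $\rho_k$.

**Lemma B.7.** *For large regular $k$,*
$$
e_k\gtrsim\rho_k^{-p-1},\qquad \langle G_k,\theta_k\rangle+\frac{pf_k}{\rho_k}=O(\varepsilon_ke_k). \tag{14}
$$

*Proof.* The vector $v=\big(\rho_k^{p+1}G_k+(p+1)\rho_k^pf_k\theta_k,\ -1\big)$ is normal to $E_1$ at $P_k$. It satisfies
$$\langle v,P_k\rangle=\rho_k^{p+2}\big(\langle G_k,\theta_k\rangle+pf_k/\rho_k\big),\qquad \|v\|=O(\rho_k^{p+1}e_k+1).$$
By Lemma A.3(i),
$$
\langle G_k,\theta_k\rangle+pf_k/\rho_k=O\big(\varepsilon_k(e_k+\rho_k^{-p-1})\big).
$$
Since $\psi_k=f_k+O(e_k^2)$, it follows that
$$\Gamma^{-1}\rho_k^{-p-1}\le\psi_k/\rho_k=O(e_k)+o(\rho_k^{-p-1}).$$
This proves the first claim, and the second follows from it. ∎

We now come to the key estimate. Define
$$
s_k=\frac{(e_k'^{\,2}+\varepsilon_ke_k^2)^{1/2}}{\rho_k}.
$$

**Lemma B.8 (Angular descent).** *There is $C_1>0$ such that the quantities*
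$$U_k=\rho_k^p\big(f_k+q(d_k')\big)+C_1\psi_k^{\omega/p}$$
*satisfy*
$$
U_k-U_{k+1}\ge\delta\,\rho_{k+1}^{p+2}s_{k+1}^2 \tag{15}
$$
*whenever $k$ is large and both $k$ and $k+1$ are regular.*

*Proof.* Abbreviate $e=e_{k+1}$, $\varepsilon=\varepsilon_k$ and $\rho=\rho_k$. Put
$$t=\langle d_{k+1},\theta_k\rangle,\qquad x=\Pi_kd_{k+1},\qquad y=d_k'.$$

*The comparison point.* Apply Lemma A.3(ii) to $E_1$ at $P_k$ with $s=t/\rho$. We obtain $(\widetilde Y,z)\in E_1$ with
$$
\widetilde Y=Y_k+t\theta_k+O(\varepsilon e),\qquad z=(\rho+t)\rho^pf_k+O(\varepsilon e).
$$
Since $\rho_{k+1}=\rho+t+O(e^2/\rho)$, the three numbers $\|\widetilde Y\|$, $\rho+t$ and $\rho_{k+1}$ agree up to factors $1+O(\varepsilon e/\rho)$. Using $f(\widetilde Y)\le z/\|\widetilde Y\|^{p+1}$ and $\rho^pf_k=O(1)$, we get
$$
\rho_{k+1}^pf(\widetilde Y)\le\rho^pf_k+O(\varepsilon e/\rho)\le\rho^pf_k+O(\varepsilon\rho^pe^2). \tag{16}
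$$
The last step uses (14) at the index $k+1$.

*Cancellation of the radial terms.* Use this $\widetilde Y$ in (6). Up to $O(\varepsilon e)$, the vectors $\widetilde Y-Z_{a,k}$ and $Y_{k+1}-Z_{a,k}$ have the same component along $\theta_k$, and their projections under $\Pi_k$ are $-a_ky$ and $x-a_ky$. Both vectors are $O(e)$, so
$$
\|\widetilde Y-Z_{a,k}\|^2-\|Y_{k+1}-Z_{a,k}\|^2=\|a_ky\|^2-\|x-a_ky\|^2+O(\varepsilon e^2).
$$
By (10) and $\|\nabla B_k(w)\|\le L_F\|w\|$,
$$
B_k(Y_{k+1}-Z_{b,k})-B_k(\widetilde Y-Z_{b,k})=B_k(x-b_ky)-B_k(-b_ky)+O(\varepsilon e^2).
$$
Thus $f_{k+1}\le f(\widetilde Y)+\mathcal Q_k(Z_{b,k};x,y)+O(\varepsilon e^2)$. Apply (3), noting that $x=d_{k+1}'+O(e^2/\rho)$:
$$
f_{k+1}+q(d_{k+1}')\le f(\widetilde Y)+q(d_k')-\delta e_{k+1}'^{\,2}+O(\varepsilon e^2).
$$
Multiply by $\rho_{k+1}^p$ and use (16):
$$
\rho_{k+1}^p\big(f_{k+1}+q(d_{k+1}')\big)\le\rho^p\big(f_k+q(d_k')\big)-\delta\rho_{k+1}^pe_{k+1}'^{\,2}+O(\varepsilon\rho^pe^2). \tag{17}
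$$

*Absorbing the error.* Since $\omega/p\le1$, concavity, (9) and the regularity of $k$ give
$$
\psi_k^{\omega/p}-\psi_{k+1}^{\omega/p}\ge\frac\omega p\,\psi_k^{\omega/p-1}\,\delta e^2\gtrsim\varepsilon\rho^pe^2 .
$$
For $C_1$ large, $C_1$ times this difference exceeds the error in (17) plus $\delta\rho_{k+1}^p\varepsilon_{k+1}e^2$. This is (15). ∎

**Lemma B.9.** *There is $c\in(0,\infty)$ such that $V_k\to c$ and $\rho_k^pf_k\to c$. For a suitable $\Gamma$, all large indices are regular and $U_k\downarrow c$.*

*Proof.* Suppose that $V_k$ has no limit in $[0,\infty]$. Then there are $0<v_1<v_2$ and arbitrarily large $i\le j$ with
$$
V_{i-1}<v_1,\qquad v_1\le V_k\le v_2\quad(i\le k<j),\qquad V_j>v_2 .
$$
We always have $V_k/V_{k-1}\le(\rho_k/\rho_{k-1})^p\to1$. Hence $V_i\to v_1$ and $V_j\to v_2$, and all indices from $i$ to $j$ are regular for one fixed $\Gamma$.

At $k\in\{i,j\}$ we have $V_k>V_{k-1}$, which forces $\psi_k/\psi_{k-1}\to1$. By (9), $e_k^2=o(\psi_k)$ at these indices, and so $U_k=V_k+o(1)$ there. But Lemma B.8 gives $U_j\le U_i$. In the limit $v_2\le v_1$, a contradiction.

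So $V_k$ has a limit $c$, and $0<c<\infty$ by Lemma B.5. It follows that $\psi_k/\psi_{k-1}\to1$ and $e_k^2=o(\psi_k)$ along the whole sequence. Hence $\rho_k^pf_k\to c$ and $U_k\to c$. Monotonicity of $U_k$ follows from (15). ∎

### B.4 Proof of Theorem 2.3

If $(Y_k)$ has a cluster point, Lemmas B.1 and B.4 give case (i). The map $Y\mapsto Y/(1+\|Y\|)$ is Lipschitz, so it preserves finite length.

Otherwise $\rho_k\to\infty$, and Lemma B.5 shows that $\Phi_\infty$ is an asymptotic critical value. It remains to bound the length of $(\theta_k)$. Put $u_k=U_k-c$. This is positive, by (15) and because $s_k>0$.

Define a semi-algebraic function with bounded domain by
$$
h(\theta,\tau)=\rho^pf(\rho\theta),\qquad \rho=\tau^{-2/\omega},\quad\|\theta\|=1,\quad0<\tau<1 .
$$
At $(\theta_k,\sqrt{\varepsilon_k})$ it takes the value $\rho_k^pf_k$ and has the Fréchet subgradient
$$
\rho_k^{p+1}\Big(\Pi_kG_k,\ -\frac{2}{\omega\sqrt{\varepsilon_k}}\Big(\langle G_k,\theta_k\rangle+\frac{pf_k}{\rho_k}\Big)\Big).
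$$
By (11) and (14), the norm of this vector is
$$O\big(\rho_k^{p+1}(e_k'+\sqrt{\varepsilon_k}\,e_k)\big)=O(\rho_k^{p+2}s_k).$$
Lemma A.1(ii) at the level $c$ gives $\lambda\in[\frac12,1)$ with
$$
(\rho_k^pf_k-c)_+^\lambda\lesssim\rho_k^{p+2}s_k .
$$

The other two terms of $u_k$ tend to zero. Using $\lambda\ge\frac12$ and (14), they satisfy
$$
\big(\rho_k^pq(d_k')\big)^\lambda\lesssim\rho_k^{p/2}e_k'\le\rho_k^{p+2}s_k,
$$
$$
\big(\psi_k^{\omega/p}\big)^\lambda\lesssim\sqrt{\varepsilon_k}\lesssim\rho_k^{p+1}\sqrt{\varepsilon_k}\,e_k\le\rho_k^{p+2}s_k .
$$
Hence $u_k^\lambda\lesssim\rho_k^{p+2}s_k$. Together with (15), this gives
$$s_{k+1}^2\lesssim s_k\,u_k^{-\lambda}(u_k-u_{k+1}).$$
Lemma B.2 with $\chi(u)=Cu^{1-\lambda}$ now yields
$$
\sum_ks_k<\infty . \tag{18}
$$

The angle between $\theta_{k-1}$ and $\theta_k$ tends to zero, and its sine is $\|d_k'\|/\rho_{k-1}$. So $\|\theta_k-\theta_{k-1}\|\le2s_k$ for large $k$, and $(\theta_k)$ has finite length.

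Finally, the increments of $\rho_k/(1+\rho_k)$ are $O(e_k/\rho_k^2)=O(s_k)$. Hence $Y_k/(1+\|Y_k\|)$ has finite length as well. ∎

## C Proof of the rate of escape

*Proof of Theorem 2.4.* The relation $f_k\sim c\rho_k^{-p}$ is Lemma B.9.

*Lower bound on the growth.* By (9) and (14), $\psi_k-\psi_{k+1}\gtrsim\rho_k^{-2p-2}\asymp\psi_k^{2+2/p}$. By convexity, the increments of $\psi_k^{-1-2/p}$ are bounded below by a positive constant. Hence
$$\rho_k^{p+2}\asymp\psi_k^{-1-2/p}\gtrsim k.$$

*Upper bound and leading constant.* Put
$$
w_k=\frac{\rho_k^{p+2}-\rho_{k-1}^{p+2}}{p+2}=\rho_k^{p+1}\big(\langle d_k,\theta_k\rangle+O(\|d_k\|^2/\rho_k)\big).
$$
Multiply (12) by $\rho_k^{p+1}$, and use (14) and $\rho_k^pf_k\to c$. This gives
$$
w_k=a_{k-1}w_{k-1}+\gamma pc+\xi_k,\qquad|\xi_k|\le o(1)+O(\rho_k^{p+2}s_k). \tag{19}
$$
The sequence $\rho_k^{p+2}$ is comparable to $\psi_k^{-1-2/p}$, which increases to infinity. By (18) and Kronecker's lemma,
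$$\sum_{j\le k}|\xi_j|=o(k+\rho_k^{p+2}).$$
Since $\limsup|a_k|<1$, summing absolute values in (19) gives
$$
\rho_k^{p+2}\lesssim1+\sum_{j\le k}|w_j|\le O(k)+o(\rho_k^{p+2}).
$$
Therefore $\rho_k^{p+2}\asymp k$ and $\sum_{j\le k}|w_j|=O(k)$.

If $a_k\to a$, we sum (19) itself and use $w_k=O(\rho_k^{p+1})=o(k)$. The result is
$$
\frac{1-a}{p+2}\,\rho_k^{p+2}=\gamma pc\,k+o(k),
$$
which is the stated equivalent for $\|Y_k\|$.

*Finiteness.* From (18) and $\rho_k^{p+2}\asymp k$ we get $\liminf\rho_k^{p+2}s_k=0$. By (5) and (11), along a subsequence,
$$
\mu_{\rho_k}(\Phi(Y_k))=O(\rho_k^2s_k)=o(f_k).
$$
So, for every $\eta>0$, the points $(\rho_k,\Phi(Y_k))$ visit some band of Lemma A.2(i) infinitely often. The edges of that band have finite limits, which are at most $C_0\eta$ apart and enclose $\Phi_\infty$.

Thus the values $\Phi_\infty$ of all escaping sequences are covered by $N_0$ intervals of length $C_0\eta$. As $\eta$ is arbitrary, there are at most $N_0$ such values.

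Fix one of them. In the same way, the points $(\rho_k,f_k)$ visit some band of Lemma A.2(ii) infinitely often. That band determines $p$ and confines $\log c$ to an interval of length $C_0\eta$. Hence there are at most $N_0$ pairs $(p,c)$ for each value of $\Phi_\infty$. ∎

*Proof of Corollary 2.5.* The set $\mathcal Y$ is a closed semi-algebraic cone, and (A.1)–(A.3) hold for (1). In case (ii), put $\kappa=1/(p+2)$. By Theorems 2.3 and 2.4, $k^{-\kappa}(S_k,L_k)$ converges to a non-zero pair, which lies in $\mathcal Y$.

The residual $A-S_k-L_k$ is bounded, so this pair has the form $(-D,D)$. Hence $D$ is $\alpha$-sparse and has rank at most $r$. The rate for $\Phi(Y_k)$ follows from $p\kappa=1-2\kappa$. ∎
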